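# Density Deconvolution with Vanishing Error Characteristic Functions: Exact Pointwise Rates and the Spacing of Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of a Hölder density with tails $O(|x|^{-q})$ when the characteristic function of the measurement errors has zeros of multiplicity $m$. For the $m$-fold convolution of a uniform law, Goldenshluger and Kim found the minimax rate when $q>1$ and $q\ne 2m-1$. We find it for every $q\ge0$ and a general class of errors with periodic zeros. This closes the logarithmic gap at $q=2m-1$, improves their upper bound by a power of $n$ for $q<1$, and settles the case of the Hölder class without a tail condition. We also remove periodicity. For heavy tails the rate is then no longer determined by smoothness, tail index, decay and multiplicity: it depends on exponential sums over the zeros. For $q\ge1$ we identify the interval of minimax exponents that can occur, and we compute exact rates for errors whose zeros have slowly varying gaps, including sums of beta variables. In the periodic case, one data-driven estimator attains all the rates up to a logarithmic factor.

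**2010 AMS subject classification:** 62G07, 62G20

**Keywords and phrases:** Density Deconvolution, Minimax Risk, Zero Multiplicity, Exponential Sums, Adaptive Estimation

## 1. Introduction

Consider the observations
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where all variables on the right are independent, the $X_i$ have an unknown density $f$, and the $\epsilon_i$ have a known distribution $G$. We wish to estimate $f(x_0)$ at a given point $x_0$. The maximal risk of an estimator $\hat f$ over a class $\mathscr F$, and the minimax risk, are
$$\mathcal R_n[\hat f;\mathscr F]:=\sup_{f\in\mathscr F}\big[\mathrm E_f|\hat f(x_0)-f(x_0)|^2\big]^{1/2},\qquad \mathcal R_n^*[\mathscr F]:=\inf_{\hat f}\mathcal R_n[\hat f;\mathscr F].$$

Let $\phi(\omega):=\int e^{-i\omega x}\,dG(x)$. If $\phi$ has no real zeros and decays like $|\omega|^{-\gamma}$, the minimax rate for Hölder smoothness $\alpha$ is $n^{-\alpha/(2\alpha+2\gamma+1)}$; see Carroll and Hall [4] and Fan [7]. We call this the standard rate.

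Many bounded errors have characteristic functions that do vanish. Uniform errors were treated by Groeneboom and Jongbloed [11], Feuerverger et al. [8] and van Es [6]. More general periodic zeros were studied by Hall and Meister [12], Meister [15] and Delaigle and Meister [5]. Belomestny and Goldenshluger [3] allowed finitely many arithmetic progressions of zeros, and showed that the standard rate is attainable if $f$ has enough moments.

The closest work is that of Goldenshluger and Kim [9]. There $G$ is the $m$-fold convolution of a uniform law, and $f$ is an $\alpha$-Hölder density with $f(x)\le B|x|^{-q}$. Their Theorem 1 gives the upper bound
$$n^{-\alpha/(2\alpha+2m+1+r)},\qquad r=(\alpha/q)(2m-1-q)_+, \tag{1.1}$$
with $n/\log n$ in place of $n$ if $q=2m-1$. Their Theorem 2 gives the lower bound (1.1) for $q>1$. A logarithmic gap thus remains at $q=2m-1$, and no matching bound is given for $q\le1$. Without a tail condition they prove the lower bound $n^{-\alpha/(2m\alpha+2m+1)}$ and leave open whether it is attainable.

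We strengthen these results in two directions.

First, for periodic zeros we determine the minimax rate for all $q\ge0$. The logarithm at $q=2m-1$ is necessary when $m\ge2$, and (1.1) is suboptimal for every $q<1$. For the errors of [9], the rate on the full Hölder class is $n^{-\alpha/(2m\alpha+4m-1)}$. The open question therefore has a negative answer when $m\ge2$.

Second, we allow separated zeros with no arithmetic structure. If $q\ge2m-1$ or $m=1$, their positions do not affect the rate. If $1\le q<2m-1$, they do: the factor $\alpha/q$ in (1.1) is replaced by a number in $[\alpha/q,(\alpha+\frac12)/q]$, and every such number occurs. The effect is already present for a sum of two Epanechnikov variables. Arithmetic also enters the periodic boxcar problem of Johnstone and Raimondo [13], through a different mechanism, namely Diophantine approximation of the boxcar width.

Section 2 describes the error distributions and the estimator. Section 3 contains the minimax results, and Section 4 treats adaptation. Section 5 lists what remains open. The proofs are in the Appendix.

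*Notation.* We write $\langle x\rangle:=(1+x^2)^{1/2}$ and $\check u(x):=(2\pi)^{-1}\int u(\omega)e^{i\omega x}d\omega$. The spectrum of a function is the support of its Fourier transform. Constants in $\lesssim$ and $\asymp$ may depend on $G$, $x_0$, the class parameters and fixed cut-off functions. They never depend on $n$, $f$ or the tuning parameters. Statements involving $n$ are for all large $n$.

## 2. Estimator Construction

### 2.1. Idea of Construction

The kernels in [3, 9] come from a series expansion of $1/\phi$, which requires the zeros to lie in arithmetic progressions. We instead modify $1/\phi$ near each zero, an approach that goes back to [12, 15].

We split the frequency axis into dyadic blocks $|\omega|\asymp K$. In each block we remove a neighbourhood of width about $1/N$ around every zero, and divide by $\phi$ on the rest. The removal creates a bias, which is an integral against the exponential sum $\sum_z e^{izx}$ over the zeros in the block.

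The cut-off function satisfies two groups of moment conditions. The first makes the bias depend essentially on the values of $f$ at distance about $N$ from $x_0$, where $f$ is small. The second keeps the kernel small near $x_0$, where $f$ may be large, and so controls the variance.

### 2.2. Measurement Error Distributions

Let $Z$ be the set of real zeros of $\phi$, and let $m_z$ be the multiplicity of $z\in Z$. The set $Z$ is symmetric. Put $Z_+:=Z\cap(0,\infty)$.

**Assumption (E).** There are $\gamma\ge0$, $m\in\mathbb N$ and $d\in(0,1/4]$ such that:

- (I) $G$ has moments of all orders, and $|\phi^{(l)}(\omega)|\le C_l\langle\omega\rangle^{-\gamma}$ for all $l\ge0$.
- (II) Distinct zeros are at least $4d$ apart, $m_z\le m$ for all $z$, and every interval of some fixed length contains a zero of multiplicity $m$.
- (III) $|\phi(\omega)|\ge c\langle\omega\rangle^{-\gamma}|\omega-z|^{m_z}$ for some $c>0$, whenever $z$ is a zero nearest to $\omega$.

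For the heaviest tails we also use the following condition.

- (IV) $G$ has a density $g$ with $g(x)\le C\langle x\rangle^{-2}$.

Two types of zero sets receive special attention.

**Assumption (P).** There is $\tau>0$ such that, for all large $\omega$, the function $\phi$ vanishes to the same order at $\omega$ and at $\omega+\tau$.

**Assumption (C$_\rho$), $\rho>-1$.** All but finitely many of the positive zeros $z_1<z_2<\cdots$ have multiplicity $m$, and $k^{\rho+2}(z_{k+1}-2z_k+z_{k-1})$ has a finite non-zero limit.

The following examples satisfy (E). The claims in (b) and (c) are proved in Lemma 4.

**(a) Periodic zeros.** The $m$-fold convolution of a uniform law satisfies (IV) and (P), with $\gamma=m$. Conditions (IV) and (P) also hold for convolutions of uniform laws with commensurable widths, possibly convolved with a gamma or Laplace law. The law $\mathrm{Bin}(m,1/2)$ satisfies (P) with $\gamma=0$.

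**(b) Beta errors.** Let $G$ be the $m$-fold convolution of the density proportional to $(1-x^2)_+^{b-1}$, where $b>1$. The cases $b=3/2$ and $b=2$ correspond to the semicircle and Epanechnikov laws. Here $\gamma=mb$, and (IV) and (C$_1$) hold.

**(c) Prescribed parameters.** For every $m\in\mathbb N$, $\gamma>1$ and $\rho>-1$, there is a bounded error density with exponential tails that satisfies (E) and (C$_\rho$).

### 2.3. Estimator and Zero Spacing

Fix a real even $\chi\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$. Put $\psi_1:=\chi$, and $\psi_K(\omega):=\chi(\omega/K)-\chi(2\omega/K)$ for $K=2,4,8,\dots$. Sums over $K$ always run over $1,2,4,\dots$.

Fix a real even $w\in C_c^\infty(-d,d)$ that equals $1$ near the origin and satisfies
$$\int t^lw(t)\,dt=0\quad(0\le l\le 2m),\qquad \int t^{-l}\{1-w(t)\}\,dt=0\quad(2\le l\le m). \tag{2.1}$$
Such a function exists. The conditions with odd $l$ hold by symmetry. The others can be met by adding to any even cut-off an even test function supported in $d/2<|t|<d$, because distinct powers of $t$ are linearly independent on an interval.

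For $N\ge1$ define the real Schwartz function $L_{K,N}$ and the statistic $T_{K,N}$ by
$$L_{K,N}(x):=\frac1{2\pi}\int\frac{\psi_K(\omega)}{\phi(\omega)}\Big[1-\sum_{z\in Z}w\big(N(\omega-z)\big)\Big]e^{i\omega x}d\omega,\qquad T_{K,N}:=\frac1n\sum_{i=1}^nL_{K,N}(x_0-Y_i).$$
Given a power of two $H$ and numbers $N_K\ge1$, our estimator is
$$\hat f(x_0):=\sum_{K\le H}T_{K,N_K}. \tag{2.2}$$

The positions of the zeros enter the risk through the following quantities. Fix $\beta\in C_c^\infty(1/8,4)$ with $0\le\beta\le1$ and $\beta=1$ on $[1/4,3]$. For $S\subset Z_+$ and real $K,N\ge1$, let
$$D_K^S(x):=\sum_{z\in S}\beta(z/K)e^{izx},\qquad \Lambda^S(K,N):=1+\frac1N\int|D_K^S(x)|\,\langle x/N\rangle^{-3}dx .$$
We omit the superscript when $S=Z_+$. We shall see that $\Lambda$ is bounded for periodic zeros, and is $O(K^{1/2})$ in general.

## 3. Minimax Results

### 3.1. Functional Classes

We use the classes of [9]. Let $\alpha>0$, and let $\ell$ be the largest integer strictly smaller than $\alpha$. The class $\mathscr H_\alpha(A)$ consists of the probability densities with
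$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le A|x-y|^{\alpha-\ell}\quad\text{for all }x,y.$$
For $q>0$ let
$$\mathscr W_{\alpha,q}(A,B):=\{f\in\mathscr H_\alpha(A):\ f(x)\le B|x|^{-q}\text{ for all }x\},$$
and set $\mathscr W_{\alpha,0}(A,B):=\mathscr H_\alpha(A)$. We abbreviate these classes by $\mathscr W_{\alpha,q}$.

Three conventions apply to all results below.

- Assumption (E), that is, conditions (I)–(III), holds.
- If $q<1$ or $q=m=1$, condition (IV) holds as well.
- To exclude degenerate classes, $\mathscr W_{\alpha,q}(A',B')$ is non-empty for some $A'<A$ and $B'<B$.

### 3.2. Rates of Convergence

Put
$$\varkappa:=\big(2m-1-\max\{q,1\}\big)_+,\qquad \nu(\alpha,\lambda):=\frac{\alpha}{2\alpha+2\gamma+1+\varkappa\lambda}.$$
We call the case $q=2m-1$, $m\ge2$ *critical*, and define
$$\varphi_n(\lambda):=\begin{cases}(\log n/n)^{\alpha/(2\alpha+2\gamma+1)}&\text{in the critical case},\\ n^{-\nu(\alpha,\lambda)}&\text{otherwise}.\end{cases}$$
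Let $\sigma:=0$ if (P) holds, and $\sigma:=1/2$ if it does not. With the convention $1/0=\infty$, set
$$\lambda^+:=\min\Big\{\frac{\alpha+\sigma}q,\ \alpha+1\Big\},\qquad \lambda^-:=\min\Big\{\frac\alpha q,\ \alpha+1-\sigma\Big\}.$$

**Theorem 1.** *Let $\alpha>0$ and $q\ge0$. The estimator (2.2), tuned as in (A.6), satisfies*
$$\mathcal R_n[\hat f;\mathscr W_{\alpha,q}]\lesssim\varphi_n(\lambda^+).$$

**Theorem 2.** *Let $\alpha>0$ and $q\ge0$. Then*
$$\mathcal R_n^*[\mathscr W_{\alpha,q}]\gtrsim\varphi_n(\lambda^-).$$

The two bounds coincide if $\varkappa=0$ or $\sigma=0$. This gives the following statement.

**Corollary 1.** *Whatever the positions of the zeros,*
$$\mathcal R_n^*[\mathscr W_{\alpha,q}]\asymp\begin{cases}n^{-\alpha/(2\alpha+2\gamma+1)},& q>2m-1\ \text{ or }\ m=1,\\ (\log n/n)^{\alpha/(2\alpha+2\gamma+1)},& q=2m-1,\ m\ge2.\end{cases}$$
*If $m\ge2$, $q<2m-1$ and (P) holds, then $\mathcal R_n^*[\mathscr W_{\alpha,q}]\asymp n^{-\alpha/(2\alpha+2\gamma+1+r)}$, where*
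$$r=\begin{cases}(2m-1-q)\,\alpha/q,&1\le q<2m-1,\\ (2m-2)\,\alpha/q,&\alpha/(\alpha+1)\le q<1,\\ (2m-2)(\alpha+1),&0\le q<\alpha/(\alpha+1).\end{cases}$$

*Remark.* Let $G$ be the $m$-fold convolution of a uniform law, so that $\gamma=m$.

(a) For $q>1$ with $q\neq2m-1$ we recover the rates of [9], although we do not track the dependence on $A$ and $B$. In the critical case the upper bound of [9] is sharp. For every $0<q<1$ our rate is faster than (1.1) by a power of $n$.

(b) Taking $q=0$ gives
$$\mathcal R_n^*[\mathscr H_\alpha(A)]\asymp n^{-\alpha/(2m\alpha+4m-1)}.$$
For $m\ge2$, the tail condition in the upper bound of [9, Corollary 1] therefore cannot be removed.

(c) The change of regime at $q=\alpha/(\alpha+1)$ has a simple interpretation. The least favourable perturbation is a comb of $N$ teeth, each of height $K^{-\alpha}$ and width $1/K$. The tail condition requires $N\lesssim K^{\alpha/q}$, while bounded total mass requires $N\lesssim K^{\alpha+1}$.

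### 3.3. Non-Periodic Zeros

We now show that, for $1\le q<2m-1$, the difference between Theorems 1 and 2 reflects a real dependence on the zeros. For $\rho>-1$ put
$$\alpha_*:=q(1+\rho)-\tfrac12,\qquad \lambda_\rho(\alpha):=\max\Big\{\frac\alpha q,\ \frac{2\alpha-\rho}{2q-1}\Big\},\qquad \xi:=2\gamma+1-\frac{\rho\varkappa}{2q-1}.$$

**Theorem 3.** *Let (C$_\rho$) hold, and let $1\le q<2m-1$ and $0<\alpha\le\alpha_*$. Define*
$$\nu_\rho:=\min\big\{\nu(\alpha,\lambda_\rho(\alpha)),\ \nu(\alpha_*,1+\rho)\big\}.$$
*If $\xi\ne0$, then*
$$\mathcal R_n^*[\mathscr W_{\alpha,q}]\asymp n^{-\nu_\rho},$$
*and this rate is attained by an estimator of the form (2.2). If $\xi=0$, the same holds with an extra factor $\log n$ in the upper bound. If $\xi>0$, then $\nu_\rho=\nu(\alpha,\lambda_\rho(\alpha))$.*

**Corollary 2.** *Fix $\alpha>0$, $\gamma>1$, $m\ge2$ and $1\le q<2m-1$. A number $\nu$ equals*
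$$\lim_{n\to\infty}\frac{-\log\mathcal R_n^*[\mathscr W_{\alpha,q}]}{\log n}$$
*for some $G$ satisfying (E) with these $\gamma$ and $m$ if and only if*
$$\nu\Big(\alpha,\frac{\alpha+1/2}{q}\Big)\le\nu\le\nu\Big(\alpha,\frac\alpha q\Big).$$

In this range, neither exponent in Theorems 1 and 2 can be improved under (E) alone. The next result concerns a classical family of errors.

**Corollary 3.** *Let $G$ be a beta error as in example (b), with $m\ge2$.*

- *(i) If $1\le q<2m-1$ and $\alpha\le 2q-\frac12$, then $\mathcal R_n^*[\mathscr W_{\alpha,q}]\asymp n^{-\nu(\alpha,\lambda)}$ with $\lambda=\max\big\{\frac\alpha q,\frac{2\alpha-1}{2q-1}\big\}$.*
- *(ii) If $1\le q<2m-1$, the periodic rate $n^{-\nu(\alpha,\alpha/q)}$ is attainable if and only if $\alpha\le q$. For every $\alpha>q$ the minimax risk exceeds it by at least a power of $n$.*
- *(iii) If $q=0$ and $\alpha\le3/2$, then $\mathcal R_n^*[\mathscr H_\alpha(A)]\asymp n^{-\nu(\alpha,\,1+2\alpha/3)}$.*

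*Remark.* The $k$-th zero of a beta error differs from an arithmetic progression by only $O(1/k)$. This is enough to make the distant teeth of the comb lower and wider. Lower teeth fit under the tail bound more easily, which slows the rate in (i) and (ii). They also carry more mass, so the rate in (iii) is faster than the periodic rate $n^{-\nu(\alpha,\alpha+1)}$.

## 4. Adaptive Procedure

The tuning of (2.2) uses $\alpha$ and $q$. For periodic zeros this knowledge can be dispensed with.

### 4.1. Selection Rule

For powers of two $K\le n$ and $N\le n^2$, let $I_{K,N}:=[T_{K,N}-\hat r_{K,N},\,T_{K,N}+\hat r_{K,N}]$, where
$$\hat r_{K,N}:=\Big[\frac{8\log n}{n^2}\sum_{i=1}^nL_{K,N}^2(x_0-Y_i)\Big]^{1/2}+\frac{24\log n}{n}\|L_{K,N}\|_\infty .$$
For each $K$, start from the number $0$ and project it successively onto $I_{K,1},I_{K,2},I_{K,4},\dots$. Call the result $\hat\theta_K$. Let $\hat f_*(x_0)$ be the projection of $\sum_{K\le n}\hat\theta_K$ onto $[0,n]$.

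This is a blockwise variant of the methods of Lepski [14] and of Goldenshluger and Nemirovski [10]. Successive projection onto confidence regions is also used by Alquier [1].

### 4.2. Rates of Convergence

**Theorem 4.** *Let (P) hold. For all $\alpha>0$ and $q\ge0$,*
$$\mathcal R_n[\hat f_*;\mathscr W_{\alpha,q}]\lesssim\varphi_{n/\log n}(\lambda^+).$$

*Remark.* This is the minimax rate with $n$ replaced by $n/\log n$. The corresponding result of [9] is for convolutions of a uniform law and $q\ge1$.

## 5. Concluding Remarks

For periodic zeros the pointwise minimax rate is now known for every smoothness and tail index, subject to (IV) for the heaviest tails. That condition excludes discrete errors when $q<1$ or $q=m=1$.

For non-periodic zeros some cases remain open. Theorem 3 does not give the exact rate when $\alpha>\alpha_*$. In that range the sums $D_K(x)$ matter for $|x|\gg K^{1+\rho}$, where the second derivative estimate used below no longer gives square-root cancellation. For $q<1$ and $m\ge2$, apart from Corollary 3(iii), we have only the bounds of Theorems 1 and 2. We also do not claim that the logarithmic price in Theorem 4 is necessary in every regime.

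## Appendix A. Proofs

We use the inequality $\langle x-y\rangle^s\lesssim\langle x\rangle^s\langle y\rangle^{|s|}$ without comment. Fix $\zeta\in C_c^\infty(-2d,2d)$ with $\zeta=1$ on $[-d,d]$. By (E) and Taylor's formula with integral remainder, uniformly in $z\in Z$ and $|t|\le2d$,
$$\phi(z+t)=t^{m_z}u_z(t),\qquad |u_z(t)|\gtrsim\langle z\rangle^{-\gamma},\qquad |u_z^{(l)}(t)|\le C_l'\langle z\rangle^{-\gamma}\quad(l\ge0). \tag{A.1}$$
Also, $|\phi(\omega)|\gtrsim\langle\omega\rangle^{-\gamma}$ when $\operatorname{dist}(\omega,Z)\ge d$. Lemmas 1–4 are stated and proved in Section A.7.

### A.1. Proof of Theorem 1

The function $\check\chi$ has integral one, and all its other moments vanish. Put $f_K:=\check\psi_K*f$. For $f\in\mathscr H_\alpha(A)$, Taylor's formula and Young's inequality give
$$\Big\|f-\sum_{K\le H}f_K\Big\|_\infty\lesssim H^{-\alpha},\qquad \|f_K\|_\infty\lesssim K^{-\alpha},\qquad \|f_K\|_1\lesssim1. \tag{A.2}$$
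In particular $\|f\|_\infty\lesssim1$. Hence $f$, $|f_K|$ and the density $G*f$ of $Y_1$ are all $\lesssim\langle x\rangle^{-q}$ on $\mathscr W_{\alpha,q}$. If $q>2m$, we replace $q$ by $2m$ throughout, which does not change the claimed rate.

(a) *Variance.* Let $V(N):=1+\log N$ in the critical case, and $V(N):=N^\varkappa$ otherwise. We claim that
$$\mathrm E_fL_{K,N}^2(x_0-Y_1)\lesssim K^{2\gamma+1}V(N). \tag{A.3}$$
If $q<1$ or $q=m=1$, condition on $X_1$. By (IV) and Lemma 3, the left side is at most
$$\sup_x\int L_{K,N}^2(x-y)g(y)\,dy\lesssim\sup_y\int_y^{y+1}L_{K,N}^2\lesssim K^{2\gamma+1}N^{2m-2},$$
and here $\varkappa=2m-2$. In all other cases Lemma 3 bounds the left side by a constant times
$$K^{2\gamma+1}\sum_{j\in\mathbb Z}\langle j\rangle^{2m-2-q}\langle j/N\rangle^{-2m}\lesssim K^{2\gamma+1}V(N).$$

(b) *Bias.* Let $\Delta_{K,N}:=\mathrm E_fT_{K,N}-f_K(x_0)$, and note that $\mathrm E_fT_{K,N}=(L_{K,N}*G*f)(x_0)$. For $K\ge2$ we have $\beta(|z|/K)=1$ for every zero $z$ within distance $d$ of the support of $\psi_K$. Fourier inversion therefore gives
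$$\Delta_{K,N}=-\frac1N\int\check w(x/N)\,2\operatorname{Re}D_K(x)\,f_K(x_0-x)\,dx .$$
For $K=1$ the same holds with the bounded function $\sum_{|z|\le3}e^{izx}$ in place of $2\operatorname{Re}D_K$.

By (2.1), $|\check w(u)|\lesssim|u|^s\langle u\rangle^{-3}$ for $0\le s\le2m$. Use this with $s=q$ and the bound $|f_K(x)|\lesssim\langle x\rangle^{-q}$, and then use the last two bounds in (A.2). We obtain
$$|\Delta_{K,N}|\lesssim\min\Big\{N^{-q}\Lambda(K,N),\ \ K^{-\alpha}\Lambda(K,N),\ \ \frac{\Gamma(K,N)}N\Big\}, \tag{A.4}$$
where $\Gamma(K,N):=1+\sup_x|\check w(x/N)D_K(x)|\lesssim K$. By Minkowski's inequality,
$$\mathcal R_n[\hat f;\mathscr W_{\alpha,q}]\lesssim H^{-\alpha}+\sum_{K\le H}\sup_f|\Delta_{K,N_K}|+\sum_{K\le H}\Big[\frac{K^{2\gamma+1}V(N_K)}n\Big]^{1/2}. \tag{A.5}$$

(c) *Tuning.* With $\lambda=\lambda^+$, take
$$H\asymp\varphi_n(\lambda)^{-1/\alpha},\qquad N_K=H^\lambda(H/K)^{1/(4m)}. \tag{A.6}$$
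Lemma 2 gives $\Lambda(K,N)\lesssim K^\sigma$. If $\lambda=(\alpha+\sigma)/q$, then $q>0$ and
$$N_K^{-q}K^\sigma\le H^{-\alpha}(K/H)^{q/(4m)}.$$
If $\lambda=\alpha+1$, then $K/N_K\le H^{-\alpha}K/H$. In both cases the first sum in (A.5) is $O(H^{-\alpha})$.

Since $\varkappa/(4m)<1/2$, we also have
$$K^{2\gamma+1}V(N_K)\lesssim(K/H)^{1/2}H^{2\gamma+1}V(H^\lambda)\asymp(K/H)^{1/2}\,nH^{-2\alpha}.$$
So the second sum is $O(H^{-\alpha})$ as well. ∎

### A.2. Proof of Theorem 2

As in [3, 9], we perturb a density by a function whose spectrum lies near the zeros. Two features differ. The base density contains a smooth majorant of the perturbation, and in the critical case the envelope of the perturbation is an average over many scales.

(i) *The hypotheses.* Under (P), let $S$ be an infinite arithmetic progression of positive zeros of multiplicity $m$. Otherwise let $S$ consist of all positive zeros of multiplicity $m$. For large $K$ we have $D_K^S(0)\asymp K$.

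Let $a$ be a real Schwartz function with spectrum in $(-d,d)$, $a(0)=1$ and $\|a\|_\infty\lesssim1$. Put
$$P:=\operatorname{Re}D_K^S/D_K^S(0),\qquad \eta:=aP.$$
Then $|P|\le1$ and $\eta(0)=1$. The spectrum of $\eta$ lies in $[-5K,5K]$ and excludes the origin, so $\int\eta=0$. Let $N\ge1$ and $0<\delta\le K^{-\alpha}$, and suppose that
$$\delta|\eta(x)|\lesssim\langle x\rangle^{-q},\qquad \delta\|\eta\|_1\lesssim1. \tag{A.7}$$

Define $Q:=|\eta|*\big(K\langle K\,\cdot\,\rangle^{-q-2}\big)$. The identity $\eta=\eta*\big(5K\check\chi(5K\,\cdot\,)\big)$ shows that $|\eta|\le C_0Q$ for a constant $C_0$. Differentiating the two convolution kernels gives $\|\eta^{(l)}\|_\infty+\|Q^{(l)}\|_\infty\lesssim K^l$ for each $l$. Consequently $\delta\eta$ and $\delta Q$ have bounded Hölder seminorms of order $\alpha$. Moreover, (A.7) holds with $Q$ in place of $\eta$.

Let
$$p_0(x):=\begin{cases}\langle x\rangle^{-q},&q>1,\\ N^{-1}\langle x/N\rangle^{-2},&q\le1,\end{cases}\qquad p:=p_0+C_0\delta Q.$$
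The function $p$ has bounded integral and bounded Hölder seminorm, and $\delta|\eta|\le p\lesssim\langle x\rangle^{-q}$. Take $f^\circ\in\mathscr W_{\alpha,q}(A',B')$ with $A'<A$ and $B'<B$. For a small fixed $\varepsilon>0$, the functions
$$f^{[j]}(x):=(1-\varepsilon\|p\|_1)f^\circ(x)+\varepsilon\,(p+j\delta\eta)(x-x_0),\qquad j=0,1,$$
are densities in $\mathscr W_{\alpha,q}(A,B)$. Their values at $x_0$ differ by $\varepsilon\delta$.

(ii) *The $\chi^2$-divergence.* Suppose that $|a^{(m)}|\lesssim U$, where $U(x-y)\lesssim U(x)\langle y\rangle^M$ for a fixed $M$. For $z\in S$, (A.1) gives
$$\big(G*(e^{iz\,\cdot}a)\big)(x)=e^{izx}c_z(x),\qquad c_z:=(-i)^m(\zeta u_z)^\vee*a^{(m)}.$$
If $z\asymp K$, the functions $K^\gamma(\zeta u_z)^\vee$ are bounded in the Schwartz space. Hence $|c_z|+|c_z'|\lesssim K^{-\gamma}U$, and Lemma 1 yields
$$\int_y^{y+1}(G*\eta)^2\lesssim K^{-2\gamma-1}U(y)^2.$$
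Since $G$ gives positive mass to some bounded interval, $G*p_0\gtrsim p_0$. Therefore
$$\chi^2\big(G*f^{[1]},G*f^{[0]}\big)\lesssim\delta^2\int\frac{(G*\eta)^2}{p_0}\lesssim\delta^2K^{-2\gamma-1}\int\frac{U^2}{p_0}. \tag{A.8}$$
If the right side is $O(1/n)$, the divergence between the laws of the two samples is bounded. The two-point bound [19, Theorem 2.2] then gives $\mathcal R_n^*\gtrsim\delta$.

(iii) *Non-critical cases.* Fix a real Schwartz function $a_0$ with spectrum in $(-d,d)$ and $a_0(0)=1$. Take $a=a_0(\cdot/N)$ and $U(x)=N^{-m}\langle x/N\rangle^{-q-2}$. Then
$$|\eta(x)|\lesssim N^q\langle x\rangle^{-q},\qquad \|\eta\|_1\lesssim \frac NK\Lambda^S(K,N),\qquad \int\frac{U^2}{p_0}\lesssim N^{\max\{q,1\}+1-2m}. \tag{A.9}$$
If $\varkappa=0$, the choice $N=1$, $K=n^{1/(2\alpha+2\gamma+1)}$, $\delta=K^{-\alpha}$ gives the standard lower bound.

If $\varkappa>0$, the choice $K=n^{1/(2\alpha'+2\gamma+1+\varkappa\lambda)}$ in (A.8) gives the following criterion, which we shall use again.

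> **(★)** Let $\alpha'\ge\alpha$ and $\lambda>0$. If (A.7) holds for all large $K$ with $\delta=K^{-\alpha'}$, $N=K^\lambda$ and $a=a_0(\cdot/N)$, then $\mathcal R_n^*[\mathscr W_{\alpha,q}]\gtrsim n^{-\nu(\alpha',\lambda)}$.

By (A.9), the first condition in (A.7) holds if $\lambda q\le\alpha'$. By (A.9) and Lemma 2, the second holds if $\lambda\le\alpha'+1-\sigma$. Taking $\alpha'=\alpha$ and $\lambda=\lambda^-$ proves the theorem outside the critical case.

(iv) *The critical case.* Let $K=(n/\log n)^{1/(2\alpha+2\gamma+1)}$, $\delta=K^{-\alpha}$ and $N=2^J\asymp K^{\alpha/q}$, so that $J\asymp\log n$. Take
$$a(x):=\frac1J\sum_{j=1}^Ja_0(2^{-j}x).$$
Then $|a(x)|\lesssim\langle x/N\rangle^{-q}$. This gives the first condition in (A.7), and the second follows because $q>1$. Furthermore,
$$|a^{(m)}(x)|\lesssim\frac1J\sum_{j=1}^J2^{-jm}\langle 2^{-j}x\rangle^{-m-2}\lesssim\frac1J\langle x\rangle^{-m}\langle x/N\rangle^{-1}=:U(x).$$
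Since $q=2m-1$,
$$\int\frac{U^2}{p_0}=\frac1{J^2}\int\langle x\rangle^{-1}\langle x/N\rangle^{-2}dx\lesssim\frac1J .$$
So the right side of (A.8) is $O(1/n)$, and $\mathcal R_n^*\gtrsim\delta$. ∎

### A.3. Proof of Theorem 3

Direct calculation shows that $\lambda_\rho(\alpha_*)=1+\rho$ and that, for $0<\alpha'\le\alpha_*$,
$$\lambda_\rho(\alpha')\le\frac{\alpha'+1/2}q\le1+\rho,\qquad \frac1{\nu(\alpha',\lambda_\rho(\alpha'))}=2+\max\Big\{\frac{2\gamma+1}{\alpha'}+\frac\varkappa q,\ \frac\xi{\alpha'}+\frac{2\varkappa}{2q-1}\Big\}. \tag{A.10}$$
If $\xi>0$, the last expression decreases in $\alpha'$. This proves the final assertion of the theorem.

(i) *Lower bound.* We verify (★) for $\alpha'\in\{\alpha,\alpha_*\}$ and $\lambda=\lambda_\rho(\alpha')$. By (A.10), $\lambda\le\alpha'+1/2$, so the second condition in (A.7) holds. If $\lambda=\alpha'/q$, so does the first.

Otherwise $\lambda=(2\alpha'-\rho)/(2q-1)$. Since $N\le K^{1+\rho}$, Lemma 2(c) gives $|P(x)|\lesssim(K^\rho/|x|)^{1/2}\langle x/N\rangle$. Thus
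$$\delta|\eta(x)|\,|x|^q\lesssim K^{-\alpha'+\rho/2}|x|^{q-1/2}\langle x/N\rangle\,|a_0(x/N)|\lesssim K^{-\alpha'+\rho/2}N^{q-1/2}=1.$$
As $\delta\eta$ is bounded, (A.7) follows. Hence $\mathcal R_n^*\gtrsim n^{-\nu_\rho}$.

(ii) *Upper bound.* Let $\delta:=n^{-\nu_\rho}$ and $H_*:=\delta^{-1/\alpha_*}$. Let $H$ be the smallest power of two with $H\ge\delta^{-1/\alpha}$, so that $H\ge H_*$. For $1\le K\le H$ put
$$N_K^0:=\begin{cases}(K^{1/2}/\delta)^{1/q},&K\le H_*,\\ \max\big\{\delta^{-1/q},\ (\delta^{-2}K^{-\rho})^{1/(2q-1)}\big\},&K\ge H_*.\end{cases}$$
Both formulas give $H_*^{1+\rho}$ at $K=H_*$. Apply (A.4), using Lemma 2(a) for $K\le H_*$ and Lemma 2(c) for $K>H_*$. Since $q\ge1$, we get
$$|\Delta_{K,\,sN_K^0}|\lesssim\delta s^{-1/2},\qquad s\ge1. \tag{A.11}$$

Let $W(K):=K^{2\gamma+1}(N_K^0)^\varkappa$. By the definition of $\nu_\rho$,
$$W(H)\asymp\delta^{2-1/\nu(\alpha,\lambda_\rho(\alpha))}\le n\delta^2,\qquad W(H_*)=\delta^{2-1/\nu(\alpha_*,1+\rho)}\le n\delta^2.$$
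On $[1,H_*]$, $W$ is a multiple of a positive power of $K$. On $[H_*,H]$, it is the maximum of a multiple of $K^{2\gamma+1}$ and a multiple of $K^\xi$. If $\xi\ne0$, there is therefore $c>0$ such that
$$W(K)\lesssim n\delta^2s_K^{-c},\qquad s_K:=\min\Big\{\frac HK,\ \max\Big(\frac K{H_*},\frac{H_*}K\Big)\Big\}.$$
Take $N_K:=N_K^0s_K^{c/(2\varkappa)}$. For each fixed $t>0$ we have $\sum_{K\le H}s_K^{-t}\lesssim1$. Hence both sums in (A.5) are $O(\delta)$.

If $\xi=0$, we still have $W(K)\lesssim n\delta^2$. With $N_K:=N_K^0$, each of the $O(\log n)$ terms in (A.5) is $O(\delta)$. ∎

### A.4. Proof of Corollary 2

Necessity follows from Theorems 1 and 2.

For sufficiency, take the errors of example (c) with $\rho\ge\rho_0:=(\alpha+\frac12)/q-1$. Then $\rho>-1$ and $\alpha\le\alpha_*$. By Theorem 3 the limit exists and equals $\nu_\rho$, which is continuous in $\rho$.

At $\rho=\rho_0$ we have $\alpha_*=\alpha$, so $\nu_\rho=\nu(\alpha,(\alpha+\frac12)/q)$. For large $\rho$ we have $\lambda_\rho(\alpha)=\alpha/q$, while
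$$\lim_{\rho\to\infty}\frac1{\nu(\alpha_*,1+\rho)}=2+\frac\varkappa q<\frac1{\nu(\alpha,\alpha/q)}.$$
Hence $\nu_\rho=\nu(\alpha,\alpha/q)$ for large $\rho$. The intermediate value theorem completes the proof. ∎

### A.5. Proof of Corollary 3

Here $\rho=1$, $\gamma>m$ and $\varkappa\le2m-2$.

(i) We have $\xi>0$ and $\alpha_*=2q-\frac12$, so Theorem 3 applies.

(ii) The case $\alpha\le q$ is covered by (i). Let $\lambda_0:=\alpha/q>1$. We first show that, for some $c>0$,
$$|P(x)|\lesssim K^{-c}\qquad\text{for }K^{\lambda_0}\le|x|\le K^{\lambda_0+1}. \tag{A.12}$$

We use van der Corput's estimate [18, Theorems 5.9, 5.11 and 5.13]. If $l\ge2$, $R=2^{l-1}$, and a real smooth function $F$ satisfies $|F^{(l)}|\asymp\mu$ on an interval of length $O(K)$, then the sum over the integers in that interval satisfies
$$\Big|\sum_ke^{iF(k)}\Big|\lesssim K\mu^{1/(2R-2)}+K^{1-2/R}\mu^{-1/(2R-2)}.$$

Truncate the expansion (A.13) below so that $z_k=y(k)+O(k^{-\lambda_0-2})$. In the range (A.12), replacing $e^{iz_kx}$ by $e^{iy(k)x}$ changes $D_K(x)$ by $O(1)$. Also, $|y^{(l)}(k)|\asymp k^{-l-1}$ for each $l\ge2$ and large $k$.

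Write $|x|=K^s$, and let $l\ge2$ be the smallest integer with $l+1-s\ge\frac12$. Only finitely many values of $l$ occur, and
$$\tfrac12\le l+1-s\le\max\{\tfrac32,\,3-\lambda_0\}<2.$$
Apply the estimate with $F=xy$ and $\mu=K^{s-l-1}$. Since $2/(2R-2)\le2/R$, both terms are $O(K^{1-c})$, uniformly in $s$. The weights $\beta(z_k/K)$ have bounded variation, so summation by parts gives (A.12).

Now take $\alpha'=\alpha$ and $\lambda=\lambda_0+\min\{c/q,\frac12\}$ in (★). The second condition in (A.7) holds because $\lambda\le\alpha+\frac12$. The first is immediate for $|x|\le K^{\lambda_0}$. For larger $|x|$ we use
$$\delta|\eta(x)|\langle x\rangle^q\lesssim K^c\,|P(x)|\,\langle x/N\rangle^{-2c}.$$
If $|x|\le K^{\lambda_0+1}$, the right side is bounded by (A.12). Otherwise it is bounded because $|x|/N\ge K^{1/2}$. Thus $\mathcal R_n^*\gtrsim n^{-\nu(\alpha,\lambda)}$ with $\lambda>\alpha/q$.

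(iii) Let $\lambda=1+2\alpha/3$. With $\delta=K^{-\alpha}$ and $N=K^\lambda$, (A.9) and Lemma 2(c) give $\delta\|\eta\|_1\lesssim K^{-\alpha}(N/K)^{3/2}=1$. So (★) yields the lower bound.

For the upper bound, Lemma 2(c) and the inequality $|\check w(u)|\lesssim|u|^{1/2}\langle u\rangle^{-3}$ give
$$\Gamma(K,N)/N\lesssim(K/N)^{3/2}+(KN)^{-1/2}.$$
Take $H\asymp n^{\nu(\alpha,\lambda)/\alpha}$ and $N_K=H^\lambda(H/K)^{1+1/(4m)}$. Since $\alpha\le3/2$, we have $(1+\lambda)/2\ge\alpha$, and (A.4) gives
$$|\Delta_{K,N_K}|\lesssim H^{-\alpha}(K/H)^{1/(8m)}.$$
Since $2\gamma+1-\varkappa(1+\frac1{4m})>2$, we also have $K^{2\gamma+1}N_K^\varkappa\lesssim nH^{-2\alpha}(K/H)^2$. By (A.5) the risk is $O(H^{-\alpha})$. ∎

### A.6. Proof of Theorem 4

We use the empirical Bernstein inequality [2, Theorem 1]. Consider $n$ i.i.d. variables with values in an interval of length $u$ and with empirical variance $\hat v$. With probability at least $1-3e^{-t}$, their sample mean is within $(2\hat vt/n)^{1/2}+3ut/n$ of their expectation.

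Take $t=4\log n$. The event $\Omega$ that $\mathrm E_fT_{K,N}\in I_{K,N}$ for all $K,N$ in the grid has probability $1-O(n^{-4}\log^2n)$. Because of the projection onto $[0,n]$, its complement contributes $O(n^{-1}\log n)$ to the risk.

On $\Omega$, the projection of a point onto $I_{K,N}$ lies between that point and $\mathrm E_fT_{K,N}$. Its distance to $f_K(x_0)$ is therefore at most the larger of the previous distance and $|\Delta_{K,N}|$. This distance is also at most $|\Delta_{K,N}|+2\hat r_{K,N}$. So on $\Omega$, for every $N$ in the grid,
$$|\hat\theta_K-f_K(x_0)|\le\min\Big\{|f_K(x_0)|+\max_{N'}|\Delta_{K,N'}|,\ \ 2\hat r_{K,N}+\max_{N'\ge N}|\Delta_{K,N'}|\Big\}.$$

As before, assume $q\le2m$. Put $n':=n/\log n$ and $\lambda=\lambda^+$. Define $H$ and $N_K$ by (A.6) with $n'$ in place of $n$, and round $N_K$ up to a power of two. These values belong to the grid, because $H\lesssim n^{1/(2\alpha+1)}$ and $N_K\lesssim H^{\alpha+5/4}\lesssim n^{5/4}$.

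For $K>H$ use the first bound. It is $O(K^{-\alpha})$ by (A.2) and (A.4), since $\Lambda\lesssim1$. For $K\le H$ use the second bound with $N=N_K$. The bias bound $\min\{N^{-q},K/N\}$ is non-increasing in $N$. Hence (A.3), Lemma 3 and the calculation in A.1(c) give
$$\mathcal R_n[\hat f_*;\mathscr W_{\alpha,q}]\lesssim H^{-\alpha}+\frac1{n'}\sum_{K\le H}K^{\gamma+1}N_K^{m-1}\lesssim H^{-\alpha}+\frac{H^{\gamma+1+\lambda(m-1)}}{n'}.$$
Finally, $n'\gtrsim H^{2\alpha+2\gamma+1+\varkappa\lambda}$ and $\lambda(m-1-\varkappa)\le\lambda q\le\alpha$. So the last term is $O(H^{-\alpha})$. ∎

### A.7. Auxiliary Results

The first lemma is a variable-coefficient form of a classical inequality for separated frequencies.

**Lemma 1.** *Let $S\subset Z$ be finite, let $I=[y,y+1]$, and let $c_z\in C^1(I)$ for $z\in S$. Then*
$$\int_I\Big|\sum_{z\in S}c_z(x)e^{izx}\Big|^2dx\lesssim\sum_{z\in S}\sup_I\big(|c_z|+|c_z'|\big)^2.$$

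*Proof.* Suppose first that the $c_z$ are constants. Majorize the indicator of $I$ by a translate of a fixed non-negative integrable function with spectrum in $(-4d,4d)$. All cross terms then integrate to zero, which proves the claim.

In general, write $c_z(x)=c_z(y)+\int_y^xc_z'$. For $x\in I$ this gives
$$\Big|\sum_zc_z(x)e^{izx}\Big|\le\Big|\sum_zc_z(y)e^{izx}\Big|+\int_I\Big|\sum_zc_z'(t)e^{izx}\Big|\,dt.$$
Apply Minkowski's inequality and the constant case. ∎

**Lemma 2.** *Let $S\subset Z_+$.*

- *(a) Always $\Lambda^S(K,N)\lesssim K^{1/2}$.*
- *(b) If $S$ is an infinite arithmetic progression, or if (P) holds and $S=Z_+$, then $\Lambda^S(K,N)\lesssim1$.*
- *(c) If (C$_\rho$) holds and $Z_+\setminus S$ is finite, then*
$$\Lambda^S(K,N)\lesssim1+\Big(\frac N{K^\rho}\Big)^{1/2},\qquad |D_K^S(x)|\lesssim K\Big(\frac{K^\rho}{|x|}\Big)^{1/2}\Big(1+\frac{|x|}{K^{1+\rho}}\Big).$$

*Proof.* All claims are trivial for bounded $K$, so let $K$ be large. Write $D=D_K^S$ and $I=[y,y+1]$. Lemma 1 gives $\int_I|D|^2\lesssim K$, which implies (a).

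Under (C$_\rho$), summing the second differences shows that $z_k-z_{k-1}=\tau+O(k^{-1-\rho})$ for some $\tau\ge4d$. Only indices $k\asymp K$ contribute to $D$. With $\beta_k:=\beta(z_k/K)$,
$$(1-e^{i\tau x})D(x)=\sum_ke^{iz_kx}\big[\beta_k-\beta_{k-1}e^{-i(z_k-z_{k-1}-\tau)x}\big].$$
On $I$, each bracket and its derivative are $O(s)$, where $s:=K^{-1}(1+\langle y\rangle K^{-\rho})$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\Big(\int_I|D|\Big)^2\le\int_I\frac{dx}{s^2+|1-e^{i\tau x}|^2}\cdot\int_I\big(s^2+|1-e^{i\tau x}|^2\big)|D|^2dx\lesssim\frac1s\cdot s^2K=1+\langle y\rangle K^{-\rho}.$$
Summing over unit intervals proves the first bound in (c).

For an arithmetic progression the same argument applies with $s=1/K$. Under (P), the set $Z_+$ is a disjoint union of a finite set and finitely many progressions. This proves (b).

The second bound in (c) is van der Corput's second derivative estimate in discrete form. Put $\mu:=|x|K^{-\rho-2}$. The claim is that $|D(x)|\lesssim(1+K\mu)\mu^{-1/2}$, which is trivial if $\mu\ge1$.

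For $\mu<1$ we use the Kusmin–Landau inequality [16]. It states that if the increments of a real sequence $F_k$ are monotone and lie in $[2\pi j+t,\,2\pi(j+1)-t]$ for some integer $j$ and some $t>0$, then $|\sum_ke^{iF_k}|\lesssim1/t$.

For $k\asymp K$, the increments of $F_k=xz_k$ are monotone, with consecutive differences of order $\mu$. They cover a range of length $O(K\mu)$. The indices therefore split into $O(1+K\mu)$ runs of two kinds. In a run of the first kind, the increments are within $\mu^{1/2}$ of one multiple of $2\pi$, and the run has $O(\mu^{-1/2})$ terms. In a run of the second kind, the Kusmin–Landau inequality applies with $t=\mu^{1/2}$.

Hence all partial sums are $O((1+K\mu)\mu^{-1/2})$. Summation by parts inserts the weights $\beta_k$. ∎

**Lemma 3.** *For all $K=1,2,4,\dots$, $N\ge1$ and $y\in\mathbb R$,*
$$\int_y^{y+1}L_{K,N}^2\lesssim K^{2\gamma+1}\langle y\rangle^{2m-2}\langle y/N\rangle^{-2m},\qquad \|L_{K,N}\|_\infty\lesssim K^{\gamma+1}N^{m-1}.$$

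*Proof.* For $1\le l\le m$, let $h_l\in L_2$ be the inverse Fourier transform of $t^{-l}\{1-w(t)\}$. Then
$$h_1(x)=i\Big(\mathbf 1_{\{x>0\}}-\int_{-\infty}^x\check w\Big).$$
This function is bounded and rapidly decreasing, because $\int\check w=1$.

For $l\ge2$, the function $h_l$ is continuous, tends to zero at infinity, and satisfies $h_l'=ih_{l-1}$. Moreover $h_l(0)=0$, by the second group of conditions in (2.1). Integrating from infinity and from the origin, we find by induction that $h_l$ is rapidly decreasing and that $|h_l(x)|\lesssim|x|^{l-1}$. The inverse transform of $t^{-l}\{1-w(Nt)\}$ is $h_{l,N}(x):=N^{l-1}h_l(x/N)$, so
$$|h_{l,N}(x)|\lesssim\langle x\rangle^{m-1}\langle x/N\rangle^{-m}.$$

By (A.1),
$$L_{K,N}(x)=\sum_{z\in Z}e^{izx}(\check v_z*h_{m_z,N})(x)+\check v(x),$$
where
$$v_z(t):=\frac{\zeta(t)\psi_K(z+t)}{u_z(t)},\qquad v(\omega):=\frac{\psi_K(\omega)}{\phi(\omega)}\Big[1-\sum_{z\in Z}\zeta(\omega-z)\Big].$$
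Only $O(K)$ of the $v_z$ are non-zero, and the functions $K^{-\gamma}\check v_z$ are bounded in the Schwartz space. Thus $\check v_z*h_{m_z,N}$ and its derivative are $\lesssim K^\gamma\langle x\rangle^{m-1}\langle x/N\rangle^{-m}$. For the sum over $z$, the first claim now follows from Lemma 1, and the second from the triangle inequality.

The functions $v$ and $v'$ are $O(K^\gamma)$ and are supported in $[-2K,2K]$. So $\|\check v\|_\infty\lesssim K^{\gamma+1}$, and Plancherel's identity gives $\int\langle x\rangle^2|\check v|^2\lesssim K^{2\gamma+1}$. Since $\langle y\rangle^{-2}\le\langle y\rangle^{2m-2}\langle y/N\rangle^{-2m}$, both claims hold for $\check v$ too. ∎

**Lemma 4.** *The claims in examples (b) and (c) of Section 2.2 hold.*

*Proof.* (b) Condition (IV) is clear. We have $\phi=\phi_1^m$, where $\phi_1(\omega)$ is a constant multiple of $\omega^{1/2-b}J_{b-1/2}(\omega)$. The positive zeros of this Bessel function are simple. Hankel's expansion [17, §10.17] gives, for $|\operatorname{Im}\omega|\le1$ and $\operatorname{Re}\omega\to\infty$,
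$$\omega^b\phi_1(\omega)=c_b\cos(\omega-\pi b/2)+O(1/|\omega|),\qquad c_b\ne0.$$
By Cauchy's estimates this relation may be differentiated on the real axis. Conditions (I)–(III) follow, with $\gamma=mb$.

McMahon's expansion [17, §10.21(vi)] is the complete asymptotic expansion
$$z_k\sim t_k-\frac{b(b-1)}{2t_k}+\sum_{j\ge1}\frac{c_j}{t_k^{2j+1}},\qquad t_k=\pi\Big(k+\frac{b-1}2\Big), \tag{A.13}$$
with coefficients $c_j$ depending only on $b$. Truncating after the term in $t_k^{-3}$ shows that $k^3(z_{k+1}-2z_k+z_{k-1})\to-b(b-1)/\pi\ne0$. This is (C$_1$).

(c) Define
$$\Theta(\omega):=\int_0^\omega\big\{1+(1+t^2)^{-(1+\rho)/2}\big\}\,dt,\qquad v(\omega):=(1+\omega^2)^{-\gamma/2}\cos^m\Theta(\omega).$$
Both functions are analytic for $|\operatorname{Im}\omega|<1$. In the strip $|\operatorname{Im}\omega|\le\frac12$ the derivative $\Theta'$ is bounded, and hence so is $\operatorname{Im}\Theta$. Thus $|v(\omega)|\lesssim\langle\operatorname{Re}\omega\rangle^{-\gamma}$ in this strip. Since $\gamma>1$, shifting the contour gives $|\check v(x)|\lesssim e^{-|x|/2}$. Also, $\check v$ is real and $\int\check v=1$.

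Let $k_R(x):=e^{-|x|/R}/(2R)$. For a large fixed $R>2$,
$$\frac{(\check v*k_R)(x)}{k_R(x)}\ge1-\int|\check v(y)|\big(e^{|y|/R}-1\big)dy\ge\frac12 .$$
Therefore, for small $\varepsilon>0$, the function $g:=(1-\varepsilon)\,\check v*k_R+\varepsilon\check v$ is a bounded probability density with exponential tails. Its characteristic function is
$$\phi(\omega)=v(\omega)\Big[\varepsilon+\frac{1-\varepsilon}{1+R^2\omega^2}\Big].$$

Condition (I) follows from Cauchy's estimates. Conditions (II) and (III) follow from $1\le\Theta'\le2$ on the real line. The positive zeros are $z_k=\Theta^{-1}(\pi k-\pi/2)$, all of multiplicity $m$. As $\omega\to\infty$, we have $\Theta'(\omega)\to1$ and $\Theta''(\omega)\sim-(1+\rho)\omega^{-\rho-2}$. Hence
$$z_{k+1}-2z_k+z_{k-1}\sim\pi^2(1+\rho)(\pi k)^{-\rho-2},$$
which is (C$_\rho$). ∎
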